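\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}
\newcommand{\R}{\mathbb R}
\newcommand{\Sym}{\mathbb S}
\newcommand{\Ex}{\mathbb E}
\newcommand{\cE}{\mathcal E}
\newcommand{\ii}{\mathrm i}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{The Worst-Case Cost of Improving the Spin-Free Sum-of-Squares
Energy Bound by a Variational Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Bao, Wu, Ge, and Ye reduced the spin-free sum-of-squares (SOS) energy
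bound on $N$ orbitals to a minimization over one $N$-by-$N$ matrix, and
asked whether stronger bounds reduce in a similar way. We study this
question for variational models, which minimize an objective convex in
the integrals over a set independent of the integrals. The size of a
model is the number of bits needed to specify a near-minimizer. Its error
is the worst-case distance to the ground-state energy, in units of
$\Tr H_2$, over all real integrals with positive semidefinite two-electron
matrix $H_2$. The spin-free model has size $O(N^2\log N)$ and error at
most $1$. We prove that every model of size $o(N^3)$ has error at least
$1-o(1)$. For sizes $b$ between the orders $N^3$ and $N^4$, the least
possible error is $\Theta(\sqrt{N^3/b})$; the models attaining it are not
claimed to be efficiently solvable. Finally, once the particle--hole
generators are resolved by spin, every model giving a lower bound at least
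as strong as the SOS bound has size $\Omega(N^4)$. For variational models,
this answers the question negatively for the full rank-2 SOS formulation
and all stronger ones.
\end{abstract}

\section{Introduction}

A computable energy bound trades the size of an optimization problem
against the distance between its value and the ground-state energy $E_0$.
For sum-of-squares (SOS) bounds, the choice of generators governs this
trade. Even quadratic generators lead to semidefinite programs (SDPs) with
order $N^4$ variables, where $N$ is the number of spatial orbitals.

Low et al.~\cite{low} used a spin-free family of generators for quantum
simulation, and Rubin, Low, and DePrince~\cite{rubin} placed it among
stronger spin-adapted and symmetry-constrained families. Bao, Wu, Ge, and
Ye~\cite{bao} then showed that the spin-free bound equals
\begin{equation}
 E_{\rm SF}(H)=h_0+\min_{0\preceq\Gamma\preceq I_N}
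 \bigl\{2\Tr(H_1\Gamma)+4\langle\Gamma,H_2\Gamma\rangle\bigr\},
 \label{eq:box}
\end{equation}
where $h_0$, $H_1$, and $H_2\succeq0$ are the scalar, one-electron, and
two-electron coefficients. This spectral-box problem has $N(N+1)/2$
variables, and one Coulomb contraction evaluates its objective. They
solved it for more than $10^4$ orbitals. Their discussion asks whether
stronger SOS formulations also allow elimination of variables, evaluation
by contractions, and recovery of the original solution.

We determine how much accuracy a formulation of this kind can deliver at
each size. We retain two features of \eqref{eq:box}: the feasible set does
not depend on the integrals, and the objective is convex in the integrals.
The feasible set may be nonconvex or intractable. Size is counted in bits,
so that $m$ bounded variables with a polynomial Lipschitz constant give
size $O(m\log N)$. Errors are measured in units of $\Tr H_2$, in the worst
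case over real integrals with $H_2\succeq0$. The error of \eqref{eq:box}
is at most $1$. Within this class of models we prove three results.
\begin{enumerate}[leftmargin=*]
\item The constant $1$ is optimal below cubic size. Every lower-bound
model of size $o(N^3)$ has error at least $1-o(1)$, and on some instance
it closes at most an $o(1)$ fraction of the gap $E_0-E_{\rm SF}$
(Theorem~\ref{thm:cubic}).
\item Cubic size is the threshold. For sizes $b$ between the orders $N^3$
and $N^4$, the least possible error is $\Theta(\sqrt{N^3/b})$, with no
logarithmic loss (Theorem~\ref{thm:tradeoff}). The upper bound concerns
size and not running time.
\item Every lower-bound model at least as strong as the SOS bound with
spin-resolved particle--hole generators has size $\Omega(N^4)$
(Theorem~\ref{thm:quartic}). Thus no reformulation in this class lowers
the exponent in the variable count of the full rank-2 SDP.
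\end{enumerate}

\paragraph{Relation to existing methods.}
The closest lower bound known to us is due to Anschuetz, Chen, Kiani, and
King~\cite{ackk}. By a counting argument, they show that an ansatz
reaching a constant fraction of the ground-state energy of the quartic
Sachdev--Ye--Kitaev (SYK) model needs $\wt\Omega(N^3)$ parameters. The
trace norm of the SYK coupling matrix exceeds that energy by a factor of
order $\sqrt N$, so this accuracy corresponds to errors of order
$N^{-1/2}$ in our units. We show that cubic size is needed already for
error $0.99$, and that error $O(N^{-1/2})$ needs quartic size. Our main
external tool is Parekh's comparison of extreme eigenvalues with Gaussian
energies~\cite{parekh}; related estimates are due to Hastings and
O'Donnell~\cite{ho} and Christiansen~\cite{christiansen}. Our instances
are variants of low-rank SYK models, for which Kim, Cao, and
Altman~\cite{kim} describe a change of behavior at rank proportional to
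$N$. Low-rank compression of two-electron density matrices in Coulomb and
exchange channels was studied numerically by Atalar et al.~\cite{atalar}.

Section~\ref{sec:models} defines the class of models.
Sections~\ref{sec:cubic}--\ref{sec:quartic} state the three results and
explain the constructions. The appendices contain the proofs.

\section{Electronic Hamiltonian and variational models}
\label{sec:models}

\subsection{Spin-free notation and the spectral-box error}

Let $\Sym^N$ be the space of real symmetric $N$-by-$N$ matrices with the
Frobenius inner product. Its standard orthonormal basis consists of
$F_{pp}=e_pe_p^T$ and $F_{pq}=(e_pe_q^T+e_qe_p^T)/\sqrt2$ for $p<q$. We
write $\|\cdot\|$ for the operator norm and $L\otimes L$ for the operator
$Y\mapsto\langle L,Y\rangle L$ on $\Sym^N$. The letters $c,C$ denote
positive absolute constants that may change between occurrences. Put
\[
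 E_{pq}=\sum_{\sigma\in\{\uparrow,\downarrow\}}
 a_{p\sigma}^\dagger a_{q\sigma},\qquad
 \wh L=\sum_{p,q}L_{pq}E_{pq}.
\]
An \emph{instance} is a triple $H=(h_0,H_1,H_2)$ with $h_0\in\R$,
$H_1\in\Sym^N$, and $H_2=\sum_aL_a\otimes L_a\succeq0$, where
$L_a\in\Sym^N$. In the normalization of~\cite{bao}, its Hamiltonian is
\begin{equation}
 \wh H=h_0+\wh H_1+\sum_a\wh L_a^{\,2}.
 \label{eq:H}
\end{equation}
We specify instances by writing Hamiltonians in this form. Let $E_0(H)$ be
the least eigenvalue of $\wh H$ on Fock space, and put
$\tau(H)=\Tr H_2=\frac12\sum_{p,q}(pq|pq)$. An instance is \emph{bounded}
if all its coefficients have absolute value at most $N^3$.

The usual quasi-free trial state shows that $\tau$ controls the error of
\eqref{eq:box}; see Appendix~\ref{app:sf}.

\begin{proposition}[Error of the spectral-box bound]
\label{prop:sf}
Every instance satisfies $0\le E_0(H)-E_{\rm SF}(H)\le\tau(H)$.
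\end{proposition}

\subsection{Size and error of a model}

\begin{definition}
\label{def:model}
A \emph{model} on $N$ orbitals is a set $X$ and a real function
$\Phi(x,H)$, convex in the instance $H$ for each $x\in X$, with finite
value $\cE(H)=\inf_{x\in X}\Phi(x,H)$.
\begin{itemize}[leftmargin=*]
\item It is \emph{valid} if $\cE\le E_0$ on all instances. Its
\emph{error} is then the infimum of the numbers $\varepsilon\ge0$ such
that $\cE\ge E_0-\varepsilon\tau$ on all instances.
\item It has \emph{size at most $b$} if there is a subset $X_0\subseteq X$
with $|X_0|\le2^b$ such that
$\min_{x\in X_0}\Phi(x,H)\le\cE(H)+1/N$ for all bounded $H$.
\end{itemize}
\end{definition}

Suppose that $X\subseteq[-1,1]^m$ and that $\Phi(\cdot,H)$ is
$N^{O(1)}$-Lipschitz for bounded $H$. Keeping one feasible point from each
occupied cell of a fine grid gives size $O(m\log N)$. In particular,
\eqref{eq:box} has size $O(N^2\log N)$. Moment SDPs are models, as are
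functionals that reconstruct a two-electron density matrix from a
one-electron density matrix without using the integrals. Since maxima
preserve convexity, $\Phi$ may contain an inner maximization over any
number of multipliers.

Variational upper bounds are also covered. If a fixed family of trial
states always comes within $\varepsilon\tau$ of $E_0$, then subtracting
the linear function $\varepsilon\tau$ gives a valid model of the same size
and of error at most $\varepsilon$.

Size also controls evaluation by contractions. Let each $\mathcal B_l$ be
the Coulomb contraction $Y\mapsto\sum_a\langle L_a,Y\rangle L_a$ or the
exchange contraction $Y\mapsto\sum_aL_aYL_a$. A \emph{$k$-contraction
model}, with $k\ge1$, has an objective
\begin{equation}
 \Phi(x,H)=h_0+\langle Y_0(x),H_1\rangle
 +\sum_{l=1}^k\bigl\langle Y_l'(x),\mathcal B_l(Y_l(x))\bigr\rangle,
 \label{eq:contraction}
\end{equation}
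where the $N$-by-$N$ matrices $Y_l,Y_l'$ have entries bounded by a fixed
polynomial in $N$. A grid in these entries gives size $O(kN^2\log N)$,
however many variables $x$ has.

\subsection{Instances that share a minimizer}

In a long list of bounded instances, many must have the same
near-minimizer $x\in X_0$. By convexity, the objective at $x$ for their
average is at most the average of their objectives. This proves the
following lemma, on which all three lower bounds rest.

\begin{lemma}[Shared minimizer]
\label{lem:collision}
Let a model have size at most $b$, and let $r$ be a positive integer.
Every list of at least $r2^b$ bounded instances with $\cE\le e$ contains
$r$ members whose average $\bar H$ satisfies $\cE(\bar H)\le e+1/N$.
\end{lemma}

It therefore suffices to construct many instances of low energy such that
the average of any $r$ of them has high energy.

\section{Optimality of the spectral-box bound below cubic size}
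\label{sec:cubic}

\subsection{Nearly orthogonal particle--hole interactions}

Let $n=\lfloor N/2\rfloor$, let $\Pi$ project onto the first $n$ orbitals,
and put $J=I_N-2\Pi$. Let $|0\rangle$ be the determinant in which these
orbitals are doubly occupied. The operator
\[
 \mathcal M=N+\wh J-\Tr J
\]
counts particles plus holes relative to $|0\rangle$. Let $\mathcal L$ be
the span of the $n^2$ matrices $F_{iv}$ with $i\le n<v\le2n$. Its elements
are traceless and anticommute with $J$.

\begin{lemma}[Packing]
\label{lem:packing}
There are absolute constants $c_0>0$ and $C_0\ge1$ with the following
property. For positive integers $r,R$ with $4rR\le n^2$, there is a list
of at least $\frac12\exp(c_0Rn^2/r)$ tuples
$(L_1,\dots,L_R)\in\mathcal L^R$, each satisfying
\begin{equation}
 \|L_a\|_F=1,\qquad \sum_a\|L_a\|^2\le\kappa:=\frac{C_0R}{n},\qquad
 \|Q\|\le C_0\quad\text{for }Q=\sum_aL_a\otimes L_a,
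 \label{eq:good}
\end{equation}
such that the average $\bar Q$ over any $r$ members satisfies
$\|\bar Q\|_F^2\le2C_0R/r$.
\end{lemma}

Appendix~\ref{app:packing} proves the lemma by a random choice.

\subsection{The sharp constant}

With each tuple we associate an instance
\begin{equation}
 \wh H=4\kappa\mathcal M+\sum_{a=1}^R(\wh L_a-y_a)^2,\qquad\tau(H)=R.
 \label{eq:family1}
\end{equation}
When $R$ is a small multiple of $N$, the operators $\wh L_a$ nearly
commute. For suitable shifts $y_a$, one state then makes the sum of
squares much smaller than $R$. The average of $r$ such instances has the
same trace spread over $rR$ squares. When $rR$ is a large multiple of $N$,
no state has energy much below $R$.

\begin{theorem}[No improvement below cubic size]
\label{thm:cubic}
Let $0<\eta<1$ and $N\ge C\eta^{-3}$. For every valid model of size at
most $c\eta^6N^3$, there is an instance with
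$1\le\rank H_2\le CN/\eta^2$ such that
\begin{equation}
 E_0(H)-\cE(H)\ge(1-\eta)\,\tau(H)
 \ge(1-\eta)\bigl(E_0(H)-E_{\rm SF}(H)\bigr).
 \label{eq:cubic}
\end{equation}
This remains true if $\cE$ is only required to be a lower bound on the
singlet energies with $2\lfloor N/2\rfloor$ electrons.
\end{theorem}

Appendix~\ref{app:cubic} contains the proof. In particular, a valid model
of size $O(N^2\log N)$ has error at least $1-O((\log N/N)^{1/6})$. A valid
$k$-contraction model with error at most $0.99$ needs
$k=\Omega(N/\log N)$, although one contraction suffices for error $1$.

\section{The trade-off between size and error}
\label{sec:tradeoff}

Let $\varepsilon_*(N,b)$ be the infimum of the errors of valid models of
size at most $b$.

\begin{theorem}[Optimal error at each size]
\label{thm:tradeoff}
For $N\ge C$ and $CN^2\log N\le b\le cN^4$,
\[
 c\min\Bigl\{1,\sqrt{N^3/b}\Bigr\}\le\varepsilon_*(N,b)
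 \le\min\Bigl\{1,C\sqrt{N^3/b}\Bigr\}.
\]
\end{theorem}

The lower bound, proved in Appendix~\ref{app:lower}, couples $R$ fixed
hopping operators to $R$ random ones, where $R$ ranges from order $N$ to
order $N^2$. The coupling has order $RN^2$ free coefficients. It fits
inside a positive semidefinite $H_2$ of trace $O(R)$, and it lowers the
energy by order $\sqrt{RN}$. Averaging removes most of this gain.

The upper bound, proved in Appendix~\ref{app:upper}, keeps the
one-electron density matrix exactly. It approximates the two-electron
moments in operator norm by a Gaussian mixture and a correction. Up to a
logarithmic factor in size, the model can be given the form
\eqref{eq:contraction}.

\begin{proposition}[A model evaluated by contractions]
\label{prop:explicit}
For $0<\varepsilon\le1$, there is a valid model of error at most
$\varepsilon$ with $O(N^3/\varepsilon^2)$ real variables, whose objective
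uses $O(N/\varepsilon^2)$ Coulomb contractions and $O(N)$ exchange
contractions.
\end{proposition}

For $CN^{-1/2}\le\varepsilon\le c$, Theorem~\ref{thm:tradeoff} shows that
a valid $k$-contraction model of error at most $\varepsilon$ needs
$k=\Omega(N/(\varepsilon^2\log N))$. The count in
Proposition~\ref{prop:explicit} is therefore optimal up to a logarithm.
Its feasible set is defined through the existence of a many-electron
state, and we give no efficient method for optimizing over it.

\section{Stronger SOS formulations}
\label{sec:quartic}

Let $E_G(H)$ be the supremum of the numbers $e$ for which
$\wh H-e=\sum_\alpha O_\alpha^\dagger O_\alpha$, with each $O_\alpha$ in
one of the spaces
\[
 \operatorname{span}\{a_{p\sigma}\},\qquad
 \operatorname{span}\{a_{p\sigma}^\dagger\},\qquad
 \operatorname{span}\{I,\ a_{p\sigma}^\dagger a_{q\sigma'}\}.
\]
The only change from the spin-free model is that the last generators are
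not summed over spin. They correspond to the $G$ condition of Garrod and
Percus~\cite{garrod}. The full rank-2 formulation of~\cite{rubin} and all
higher levels of the complete SOS hierarchy give bounds at least $E_G$.

\begin{theorem}[No elimination for spin-resolved generators]
\label{thm:quartic}
Let $N\ge C$. Every valid model with $\cE\ge E_G-1/50$ on bounded
instances has size at least $cN^4$. This remains true if $\cE$ is only
required to be a lower bound on the singlet energies with
$2\lfloor N/2\rfloor$ electrons.
\end{theorem}

Appendix~\ref{app:quartic} contains the proof. The theorem addresses each
part of the question in~\cite{bao}. Consider any of the relaxations just
listed, with or without constraints selecting this singlet sector.
\begin{enumerate}[leftmargin=*]
\item A model with the same value, bounded variables, and a polynomial
Lipschitz constant has $\Omega(N^4/\log N)$ variables. The unreduced
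rank-2 SDP has $O(N^4)$.
\item A $k$-contraction model with the same value has
$k=\Omega(N^2/\log N)$. With $N(N+1)/2$ Coulomb contractions one can read
all of $H_2$.
\item In~\cite[Appendix~C]{bao}, the dual witness is recovered from
$\Gamma$ without using the integrals. Suppose that such a map returns a
feasible, $1/N$-optimal moment matrix of the stronger relaxation for every
bounded instance. Then its input needs $\Omega(N^4)$ bits. This is the
theorem applied to the moment SDP itself, so it holds however that input
is computed.
\end{enumerate}

\section{Discussion}

The lower bounds are worst-case statements over the integrals for which
\eqref{eq:box} was derived. The instances in Theorem~\ref{thm:cubic} have
rank $O(N)$ for fixed $\eta$, so an assumption of linear rank does not by
itself exclude them. They are not constructed from molecular geometries,
and spatial locality may allow smaller models for molecules.

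Convexity in the integrals cannot simply be dropped from
Definition~\ref{def:model}, since $\Phi(x,H)=E_0(H)$ would then be an
exact model of size zero. The results leave room for small formulations
whose objective is not convex in $H_2$, or whose feasible set depends on
it. They show that one of these features is necessary for a better
worst-case constant below cubic size. It remains open how much of the
trade-off in Theorem~\ref{thm:tradeoff} is attained by models that can be
solved in polynomial time.

\section{Conclusion}

Among the variational models of Definition~\ref{def:model}, the
spectral-box problem has asymptotically optimal worst-case error until the
size reaches order $N^3$. From there to order $N^4$, the best error
decreases as $\sqrt{N^3/b}$. Reproducing the SOS bound with spin-resolved
particle--hole generators already requires quartic size.

\appendix

\section{Preliminary estimates}

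\subsection{Proof of Proposition~\ref{prop:sf}}
\label{app:sf}

\begin{proof}
The first inequality holds because \eqref{eq:box} is an SOS
bound~\cite{bao}. Let $\Gamma$ be a minimizer, with eigenvalues $p_i$. In
its eigenbasis, occupy each spin orbital $i\sigma$ independently with
probability $p_i$. For $L\in\Sym^N$, the operator $\wh L$ then has mean
$2\Tr(L\Gamma)$ and variance
\[
 2\sum_{i,j}L_{ij}^2p_i(1-p_j)
 =\sum_{i,j}L_{ij}^2(p_i+p_j-2p_ip_j)\le\|L\|_F^2.
\]
By \eqref{eq:H}, the energy of this state is at most $E_{\rm SF}+\tau$.
\end{proof}

\subsection{Gaussian states}

Write $a_{p\sigma}=(\chi_{p\sigma}+\ii\chi'_{p\sigma})/2$, and collect the
$4N$ Majorana operators in a column $\boldsymbol\chi$. For $L\in\Sym^N$,
\begin{equation}
 \wt L:=\wh L-\Tr L
 =\frac\ii2\sum_{p,q,\sigma}L_{pq}\chi_{p\sigma}\chi'_{q\sigma}
 =\frac\ii4\boldsymbol\chi^TK_L\boldsymbol\chi,
 \label{eq:majorana}
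\end{equation}
where $K_L$ is the direct sum of two copies of
$\left(\begin{smallmatrix}0&L\\-L&0\end{smallmatrix}\right)$. Thus
$\|K_L\|=\|L\|$ and $\|K_L\|_F=2\|L\|_F$.

Pure Gaussian states correspond to real antisymmetric orthogonal matrices
$\Omega$ through
$\langle\boldsymbol\chi\boldsymbol\chi^T\rangle_\Omega=I-\ii\Omega$;
see~\cite[Section~2.3]{parekh}. Wick's theorem and the parallelogram law
give
\begin{equation}
 \begin{aligned}
 \langle\wt L\rangle_\Omega&=\tfrac14\langle K_L,\Omega\rangle,\\
 \Var_\Omega(\wt L)&=\tfrac1{16}\|[K_L,\Omega]\|_F^2
 =\|L\|_F^2-\tfrac1{16}\|\{K_L,\Omega\}\|_F^2.
 \end{aligned}
 \label{eq:wick}
\end{equation}
Since $\mathcal M=N+\wt J$, we have
$\|\Omega+K_J\|_F^2=8\langle\mathcal M\rangle_\Omega$. For
$L\in\mathcal L$, the matrices $K_L$ and $K_J$ anticommute, so
$\{K_L,\Omega\}=\{K_L,\Omega+K_J\}$. Hence
\begin{equation}
 \Var_\Omega(\wh L)\ge\|L\|_F^2
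 -2\|L\|^2\langle\mathcal M\rangle_\Omega\qquad(L\in\mathcal L).
 \label{eq:variance}
\end{equation}

We use the following published result.

\begin{theorem}[{Parekh~\cite[Theorem~1.2]{parekh}}]
\label{thm:parekh}
Let $Y=\sum_{|S|=4}w_S\chi_S$ be a real linear combination of ordered
quartic Majorana monomials on $k\ge2$ fermionic modes. Then
\[
 \lambda_{\max}(Y)\le\max_\Omega\langle Y\rangle_\Omega
 +5\sqrt k\,\|w\|_2.
\]
\end{theorem}

For a symmetric operator $Z=\sum_az_aL_a\otimes L_a$ on $\Sym^N$, put
$\mathcal Q(Z)=\sum_az_a\wt L_a^{\,2}$. By \eqref{eq:majorana}, this is a
symmetric quadratic form in the Hermitian Majorana bilinears, and its
coefficient matrix has Frobenius norm $\|Z\|_F/2$. Bilinears sharing
exactly one index anticommute, so $\mathcal Q(Z)$ is a scalar plus a
homogeneous quartic. Each quartic coefficient is a signed sum of at most
six matrix entries, which gives $\|w\|_2\le\sqrt6\,\|Z\|_F/2$. Applying
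Theorem~\ref{thm:parekh} with $k=2N$ to the quartic part of
$-\mathcal Q(Z)$ yields
\begin{equation}
 \lambda_{\min}(\mathcal Q(Z))\ge
 \min_\Omega\langle\mathcal Q(Z)\rangle_\Omega-9\sqrt N\,\|Z\|_F.
 \label{eq:parekh}
\end{equation}

\subsection{Proof of Lemma~\ref{lem:packing}}
\label{app:packing}

\begin{proof}
Let $L_a$ have coordinate vector $z_a/n$ in the basis $F_{iv}$, where the
$z_a\in\{\pm1\}^{n^2}$ are independent and uniform. A $p$-by-$q$ random
sign matrix has expected squared norm at most $C(p+q)$
\cite[Section~4.4]{vershynin}. Thus $\Ex\|L_a\|^2\le C/n$ and
$\Ex\|Q\|\le C$. By Markov's inequality, \eqref{eq:good} holds with
probability at least $1/2$ for a suitable $C_0$.

Fix a tuple satisfying \eqref{eq:good}, and put $t=1/(4C_0)$. For a
uniform sign vector $z$ and a standard Gaussian vector $g$,
\[
 \Ex e^{tz^TQz}=\Ex e^{\sqrt{2t}\,g^TQ^{1/2}z}
 \le\Ex e^{tg^TQg}=\det(I-2tQ)^{-1/2}\le e^{2tR}.
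\]
The matrix $Q'$ of a new random tuple therefore satisfies
\[
 \Pr\{\Tr(QQ')>R/r\}\le e^{-tRn^2/r+2tR^2}\le e^{-c_0Rn^2/r},
 \qquad c_0=t/2.
\]
As long as the list has fewer than $\frac12e^{c_0Rn^2/r}$ members, a union
bound supplies another tuple that satisfies \eqref{eq:good} and has
$\Tr(QQ')\le R/r$ with every earlier member. Each member also has
$\Tr Q^2\le C_0R$. Expanding the square gives
$\|\bar Q\|_F^2\le(C_0+1)R/r$.
\end{proof}

\section{Proof of Theorem~\ref{thm:cubic}}
\label{app:cubic}

\subsection{Low energy of a single instance}

The trial state comes from a joint approximate measurement of the
$\wh L_a$ with Gaussian pointers, in the manner of Arthurs and
Kelly~\cite{arthurs}.

\begin{lemma}
\label{lem:squeeze}
Under \eqref{eq:good}, there are $y\in[-\sqrt N,\sqrt N]^R$ and a singlet
state with $2n$ electrons whose energy for \eqref{eq:family1} is at most
$3R\sqrt\kappa$.
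\end{lemma}

\begin{proof}
For $s\in\R^R$, put $L(s)=\sum_as_aL_a$ and
$\psi_s=e^{\ii\wh{L(s)}}|0\rangle$. This is a closed-shell determinant
with orbital projector $\Pi_s=e^{\ii L(s)}\Pi e^{-\ii L(s)}$, and
\begin{equation}
 \langle\psi_s,\mathcal M\psi_s\rangle=2\|\Pi_s-\Pi\|_F^2
 \le2\|[L(s),\Pi]\|_F^2=2\|L(s)\|_F^2.
 \label{eq:excitations}
\end{equation}
Differentiating the exponential gives
\[
 \Bigl(\wh L_a+\ii\frac{\partial}{\partial s_a}\Bigr)\psi_s
 =\wh Z_a\psi_s,\qquad
 Z_a=L_a-\int_0^1e^{\ii tL(s)}L_ae^{-\ii tL(s)}\,dt.
\]
The matrix $Z_a$ is Hermitian, and
$\|Z_a\|_F\le\frac12\|[L(s),L_a]\|_F\le\|L_a\|\,\|L(s)\|_F$.

We have $\Pi_s^T=J\Pi_sJ$ and $JL_aJ=-L_a$, so $\Tr(L_a\Pi_s)=0$ for all
$s$. Consequently
\[
 \Tr(Z_a\Pi_s)=\Tr(L_a\Pi_s)-\int_0^1\Tr(L_a\Pi_{(1-t)s})\,dt=0.
\]
Thus $\wh Z_a\psi_s$ is orthogonal to $\psi_s$, and
\begin{equation}
 \|\wh Z_a\psi_s\|^2=2\|(I-\Pi_s)Z_a\Pi_s\|_F^2
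 \le\|L_a\|^2\|L(s)\|_F^2.
 \label{eq:disturbance}
\end{equation}

Let $f>0$ be the square root of the centered Gaussian density with
covariance $vI_R$, and put $\Psi(s)=f(s)\psi_s$. Then
$\int(\partial_af)^2=1/(4v)$ and $\int f^2\|L(s)\|_F^2=vR$. By
\eqref{eq:good}, \eqref{eq:excitations}, and \eqref{eq:disturbance},
\[
 \int\Bigl(4\kappa\langle\Psi,\mathcal M\Psi\rangle
 +\sum_a\|(\wh L_a+\ii\partial_a)\Psi\|^2\Bigr)ds
 \le8\kappa vR+\frac R{4v}+\kappa vR.
\]
For $v=1/(6\sqrt\kappa)$, the right side equals $3R\sqrt\kappa$.

The Fourier transform in $s$ is unitary and replaces $\ii\partial_a$ by
$-y_a$. Since $\int\|\Psi\|^2=1$, at some $y$ the transform of $\Psi$ is a
nonzero vector with Rayleigh quotient at most $3R\sqrt\kappa$ for
\eqref{eq:family1}. It is a singlet with $2n$ electrons because every
$\psi_s$ is. Finally, $\|\wh L_a\|$ equals the trace norm of the traceless
matrix $L_a$, which is at most $\sqrt N$. Replacing $y_a$ by the nearest
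point of $[-\sqrt N,\sqrt N]$ therefore does not increase the energy.
\end{proof}

\subsection{High energy of an average}

\begin{lemma}
\label{lem:average}
Let $\bar H$ be the average of the instances \eqref{eq:family1} for $r$
members of the list in Lemma~\ref{lem:packing}, with arbitrary shifts.
Then
\[
 E_0(\bar H)\ge R-C_0-2\kappa
 -9\sqrt N\bigl(\sqrt{2C_0R/r}+2\kappa\bigr).
\]
\end{lemma}

\begin{proof}
Write the averaged Hamiltonian as
$4\kappa\mathcal M+\sum_{k=1}^{rR}(\wh B_k-u_k)^2$. Here
$B_k\in\mathcal L$, $\sum_kB_k\otimes B_k=\bar Q$,
$\sum_k\|B_k\|_F^2=R$, and $\sum_k\|B_k\|^2\le\kappa$. Put
$B=\sum_ku_kB_k/\|u\|_2$, with $B=0$ if $u=0$. By Cauchy--Schwarz,
$B\otimes B\preceq\bar Q$, and hence $\|B\|_F^2\le C_0$. The identities
\[
 \sum_k(\wh B_k-u_k)^2=\sum_k\wh B_k^2-\wh B^2+(\wh B-\|u\|_2)^2,
 \qquad
 \mathcal M=\frac{N^2-\wt J^{\,2}+\mathcal M^2}{2N}
\]
show that the Hamiltonian is bounded below by $2\kappa N+\mathcal Q(Z)$,
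where
\[
 Z=\bar Q-B\otimes B-\frac{2\kappa}N\,J\otimes J,\qquad
 \|Z\|_F\le\|\bar Q\|_F+2\kappa.
\]

We now bound the Gaussian expectations. Replacing $\Omega$ by $-\Omega$
preserves $\langle\mathcal Q(Z)\rangle_\Omega$ and changes the sign of
$\langle\wt J\rangle_\Omega$. We may therefore assume that
$\mu=\langle\mathcal M\rangle_\Omega$ lies in $[0,N]$. By
\eqref{eq:wick}, $\langle\wt J^{\,2}\rangle_\Omega\le(N-\mu)^2+N$, so
\[
 2\kappa N-\frac{2\kappa}N\langle\wt J^{\,2}\rangle_\Omega
 \ge2\kappa\mu-2\kappa.
\]
Since
$\langle\wh B\rangle_\Omega^2\le\sum_k\langle\wh B_k\rangle_\Omega^2$,
equations \eqref{eq:wick} and \eqref{eq:variance} also give
\[
 \Bigl\langle\sum_k\wh B_k^2-\wh B^2\Bigr\rangle_\Omega
 \ge\sum_k\Var_\Omega(\wh B_k)-\Var_\Omega(\wh B)
 \ge R-2\kappa\mu-C_0.
\]
The sum of the two bounds is $R-C_0-2\kappa$. The claim follows from
\eqref{eq:parekh} and Lemma~\ref{lem:packing}.
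\end{proof}

\subsection{Choice of parameters}

\begin{proof}[Proof of Theorem~\ref{thm:cubic}]
Put $\theta=c_1\eta^2$, $R=\lceil\theta N\rceil$, and
$r=\lceil\theta^{-2}\rceil$, where $c_1$ is a small absolute constant. The
constants in the theorem are chosen after $c_1$. For $N\ge C\eta^{-3}$, we
have $R\le2\theta N$ and $rR\le4N/\theta\le n^2/4$.
Lemma~\ref{lem:packing} gives at least $\frac12\exp(c\theta^3N^3)$ tuples.
This is at least $r2^b$ when $b$ is at most a sufficiently small multiple
of $\eta^6N^3$.

Choose the shifts by Lemma~\ref{lem:squeeze}. The resulting instances are
bounded, and they satisfy $\cE\le3R\sqrt\kappa$ under either validity
assumption. Lemmas~\ref{lem:collision} and~\ref{lem:average} give an
average $\bar H$ with $\tau(\bar H)=R$, rank at most $rR$, and
\[
 \frac{E_0(\bar H)-\cE(\bar H)}R\ge
 1-C\Bigl(\sqrt{\frac RN}+\sqrt{\frac N{rR}}+\frac1R\Bigr)
 \ge1-C\sqrt\theta-\frac C{\theta N}.
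\]
The constants in this display do not depend on $c_1$. The right side is
therefore at least $1-\eta$ when $c_1$ is small and $N\eta^3$ is large.
The second inequality in \eqref{eq:cubic} is Proposition~\ref{prop:sf}.
\end{proof}

\section{Proofs of the trade-off}

\subsection{The lower bound in Theorem~\ref{thm:tradeoff}}
\label{app:lower}

\paragraph{A contact interaction.}
For a set $T$ of $t\ge2$ orbitals, let $\wh n_T=\sum_{p\in T}E_{pp}$ and
\[
 \mathcal U_T=\sum_{p\le q\in T}\wh F_{pq}^{\,2}
 +\frac12\wh n_T^{\,2}-\frac{t+2}2\,\wh n_T.
\]
Its two-electron coefficient has trace $t(t+2)/2\le t^2$. On $\R^T$, the
squares of the $F_{pq}$ sum to $\frac{t+1}2I$. Their Kronecker squares sum
to $\frac12(\mathrm{Swap}+ww^T)$, where $w=\sum_{p\in T}e_p\otimes e_p$.
Hence $\mathcal U_T$ is the pair interaction whose spatial kernel is
$I+\mathrm{Swap}+ww^T$ on $\R^T\otimes\R^T$. This kernel is positive
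semidefinite and annihilates antisymmetric tensors. Thus
$\mathcal U_T\succeq0$, and $\mathcal U_T$ annihilates every state without
spin-down electrons.

\paragraph{The instances.}
In this subsection, $n$ is the largest power of two with $4n\le N$. Choose
four disjoint groups of $n$ orbitals, labeled $i^1,i^2,i^3,i^4$ for
$1\le i\le n$. Let $\ell\le n$ be a power of two, and divide
$\{1,\dots,n\}$ into blocks of size $\ell$. Let $\mathcal P$ be the set of
ordered pairs lying in a common block, and put $R=|\mathcal P|=n\ell$ and
$\nu=Rn^2$. For a real tensor $\xi_{ijkl}$ that vanishes unless
$(i,j)\in\mathcal P$, define
\begin{gather*}
 A_{ij}=\wh F_{i^1j^2},\qquad B_{kl}=\wh F_{k^3l^4},\qquad
 G_{ij}=\frac1n\sum_{k,l}\xi_{ijkl}B_{kl},\\
 V_\xi=\sum_{\mathcal P}A_{ij}G_{ij},\qquad
 W_\xi=\sum_{\mathcal P}G_{ij}^2-\frac R{n^2}\sum_{k,l}B_{kl}^2.
\end{gather*}
Each block determines a set $T$ of $2\ell$ orbitals in groups 1 and 2. Let
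$T'$ be the union of groups 3 and 4. For an absolute constant
$0<\delta\le1$ chosen below, set
\begin{equation}
 \wh H_\xi=\sum_T\mathcal U_T+\frac{\delta^2R}{n^2}\,\mathcal U_{T'}
 +2\delta V_\xi+\delta^2W_\xi.
 \label{eq:family2}
\end{equation}
The negative squares in $W_\xi$ cancel terms of $\mathcal U_{T'}$. The
terms $A_{ij}^2$ of the $\mathcal U_T$ complete the squares
$(A_{ij}+\delta G_{ij})^2$. Hence \eqref{eq:family2} is an instance. If
$\|\xi\|_F^2\le2\nu$, then $\tau(H_\xi)\le4R+4R+R=9R$, and the instance is
bounded for large $N$.

Let $\|\xi\|_{\rm fl}$ be the largest operator norm of the three
$n^2$-by-$n^2$ flattenings of $\xi$. With $4n$ distinct Majorana
operators, put
\[
 S_\xi=\frac1n\sum\xi_{ijkl}\chi_i^1\chi_j^2\chi_k^3\chi_l^4,
\]
where superscripts indicate the group. Changing the signs of the
$\chi_i^1$ shows that the spectrum of $S_\xi$ is symmetric about zero.

\begin{lemma}
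\label{lem:random}
Let the $\nu$ free entries of $\xi$ be independent standard Gaussians. For
large $n$, with probability at least $1/2$,
\begin{equation}
 \|\xi\|_F^2\le2\nu,\qquad\|\xi\|_{\rm fl}\le Cn,\qquad
 \|W_\xi\|\le C\sqrt{Rn},\qquad\|S_\xi\|\ge\tfrac18\sqrt{Rn}.
 \label{eq:good2}
\end{equation}
\end{lemma}

\begin{proof}
We show that each condition fails with probability at most $1/8$. For the
first, use Chebyshev's inequality. Each flattening is a Gaussian matrix
with some entries set to zero. By Jensen's inequality, its expected norm
is at most that of the full Gaussian matrix, which is at most $2n$.
Markov's inequality gives the second condition.

For the third, note that $\Ex W_\xi=0$ and put $\omega=\Ex\|W_\xi\|$. Let
$G'$ be an independent copy of $G$. Jensen's inequality and the rotation
$(G,G')\mapsto(G+G',G-G')/\sqrt2$ give
\[
 \omega\le\Ex\Bigl\|\sum_{\mathcal P}\bigl(G_{ij}^2-(G'_{ij})^2\bigr)\Bigr\|
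 \le2\,\Ex\Bigl\|\sum_{\mathcal P}G_{ij}G_{ij}'\Bigr\|.
\]
Given $G$, the last sum is a matrix Gaussian series with coefficients
$M_\alpha=G_{ij}B_{kl}/n$. In dimension $4^N$, such a series has expected
norm at most $\sqrt{2v\log(2\cdot4^N)}$, where $v$ is the larger of
$\|\sum M_\alpha M_\alpha^\dagger\|$ and
$\|\sum M_\alpha^\dagger M_\alpha\|$ \cite[Theorem~4.1.1]{tropp}. Since
$\|B_{kl}\|^2=2$, we have
$v\le2\|\sum G_{ij}^2\|\le2(\|W_\xi\|+2R)$. Thus
$\omega\le C\sqrt{n(\omega+2R)}$. As $R\ge n$, this implies
$\omega\le C\sqrt{Rn}$, and Markov's inequality applies.

For the fourth, we use a variant of the commutation-degree argument
of~\cite{ackk}. Write $Y=nS_\xi=\sum_\alpha\xi_\alpha O_\alpha$, where the
monomials $O_\alpha$ are Hermitian involutions. Write
$\alpha\sim\alpha'$ if $O_\alpha$ and $O_{\alpha'}$ anticommute. Each
Majorana operator occurs in $\nu/n$ monomials, so each $\alpha$ has at
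most $h=4\nu/n$ neighbors. Monomials differing only in the last index
anticommute, and a real linear combination of them with unit coefficient
vector squares to $I$. Every state therefore satisfies
\begin{equation}
 \sum_\alpha\langle O_\alpha\rangle^2\le\nu/n.
 \label{eq:index}
\end{equation}

Take expectations in the state $e^{\beta Y}/\Tr e^{\beta Y}$, with
$\beta=h^{-1/2}$. Duhamel's formula, followed by $e^u\ge1+u$ in an
eigenbasis of $Y$, gives
\begin{align*}
 \frac1\beta\frac{\partial\langle O_\alpha\rangle}{\partial\xi_\alpha}
 +\langle O_\alpha\rangle^2
 &=\int_0^1\frac{\Tr(O_\alpha e^{t\beta Y}O_\alpha e^{(1-t)\beta Y})}
 {\Tr e^{\beta Y}}\,dt\\
 &\ge1+\frac\beta2\langle O_\alpha YO_\alpha-Y\rangle
 =1-\beta\sum_{\alpha'\sim\alpha}\xi_{\alpha'}\langle O_{\alpha'}\rangle.
\end{align*}
By Gaussian integration by parts,
$e_\alpha:=\Ex\,\xi_\alpha\langle O_\alpha\rangle$ equals
$\Ex\,\partial\langle O_\alpha\rangle/\partial\xi_\alpha$. It is
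nonnegative because $\log\Tr e^{\beta Y}$ is convex in $\xi$. Summing over
$\alpha$, we find that $e=\sum_\alpha e_\alpha$ satisfies
$e\ge\beta(\nu-\nu/n-\beta he)$. Hence
\[
 \Ex\|Y\|\ge e\ge\tfrac14(1-1/n)\sqrt{\nu n}.
\]
By \eqref{eq:index}, $\|Y\|$ is a $\sqrt{\nu/n}$-Lipschitz function of
$\xi$. Gaussian concentration now gives $\|Y\|\ge\frac18\sqrt{\nu n}$ with
probability tending to one.
\end{proof}

\begin{proof}[Proof of the lower bound]
By \eqref{eq:majorana}, $8V_\xi$ is a sum of 16 signed copies of $S_\xi$,
each on its own choice of $4n$ Majorana operators. In particular,
$\|V_\xi\|\le2\|S_\xi\|$. Four copies involve only spin-up modes. Choose
one of them. Put the spin-down modes in the vacuum, and put the spin-up
modes in the normalized projector onto the lowest eigenspace of the chosen
copy.

The other copies have zero expectation in this state. Those involving
spin-down modes change their occupations. In the other three, every
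monomial contains a Majorana operator absent from the chosen copy, while
the projector is a polynomial in that copy. The contact interactions also
vanish. Under \eqref{eq:good2}, and for small $\delta$, it follows that
\begin{equation}
 E_0(H_\xi)\le-\frac\delta4\|S_\xi\|+\delta^2\|W_\xi\|
 \le-\frac\delta{64}\sqrt{Rn}.
 \label{eq:low}
\end{equation}

Let $r$ be a positive integer. For fixed $\xi'$ with
$\|\xi'\|_F^2\le2\nu$, we have
$\Pr\{\langle\xi,\xi'\rangle>\nu/r\}\le e^{-\nu/(4r^2)}$. As in
Appendix~\ref{app:packing}, there is a list of at least
$\frac12e^{\nu/(4r^2)}$ tensors satisfying \eqref{eq:good2}, with pairwise
inner products at most $\nu/r$. The average $\bar\xi$ of any $r$ of them
has $\|\bar\xi\|_F^2\le3\nu/r$ and $\|\bar\xi\|_{\rm fl}\le Cn$.

By Wick's theorem, a Gaussian expectation of $nS_{\bar\xi}$ is a sum of
three terms. Each pairs a flattening of $\bar\xi$ with two $n$-by-$n$
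blocks of $\Omega$, and these blocks have Frobenius norm at most
$\sqrt n$. Theorem~\ref{thm:parekh}, on $2n$ modes, therefore gives
\[
 \|S_{\bar\xi}\|\le3\|\bar\xi\|_{\rm fl}
 +\frac{5\sqrt{2n}}n\|\bar\xi\|_F
 \le C\bigl(\ell^{-1/2}+r^{-1/2}\bigr)\sqrt{Rn}.
\]
Since the contact interactions are nonnegative, the average $\bar H$ of
the corresponding instances satisfies
\begin{equation}
 E_0(\bar H)\ge-C\delta\bigl(\ell^{-1/2}+r^{-1/2}+\delta\bigr)\sqrt{Rn}
 \ge-\frac\delta{128}\sqrt{Rn}.
 \label{eq:high}
\end{equation}
The last step fixes absolute constants $\delta$, $r$, and $\ell_0$, and
holds for all $\ell\ge\ell_0$.

There is an absolute $c_2>0$ such that, for large $N$, the list has at
least $r2^b$ members whenever $b\le c_2\ell n^3$.
Lemma~\ref{lem:collision}, \eqref{eq:low}, and \eqref{eq:high} then show
that every valid model of size at most $b$ has error at least
\[
 \frac{\delta\sqrt{Rn}/128-1/N}{9R}\ge\frac c{\sqrt\ell}.
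\]
Take for $\ell$ the least power of two that is at least
$\max\{\ell_0,b/(c_2n^3)\}$. The hypotheses $N\ge C$ and $b\le cN^4$
ensure that $\ell\le n$, and the lower bound follows.
\end{proof}

\subsection{The upper bound and Proposition~\ref{prop:explicit}}
\label{app:upper}

For a state $\rho$, define $\Gamma_\rho\in\Sym^N$ and a symmetric operator
$\Lambda_\rho$ on $\Sym^N$ by
\[
 2\Tr(L\Gamma_\rho)=\langle\wh L\rangle_\rho,\qquad
 \langle L,\Lambda_\rho L\rangle=\langle\wt L^{\,2}\rangle_\rho
 \qquad(L\in\Sym^N).
\]
Since $\wh L^2=\wt L^2+2(\Tr L)\wh L-(\Tr L)^2$, the energy of $\rho$ is
$\mathcal F(\Gamma_\rho,\Lambda_\rho;H)$, where
\[
 \mathcal F(\Gamma,\Lambda;H)=h_0+2\Tr(H_1\Gamma)
 +\langle I_N,H_2(4\Gamma-I_N)\rangle+\Tr(H_2\Lambda).
\]
Let $\mathcal N$ be a set of symmetric operators such that every
$\Lambda_\rho$ is within $\varepsilon/2$ of one of them in operator norm.
Define a model by
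\begin{equation}
 X=\{(\Gamma_\rho,\Lambda):\rho\text{ a state},\ \Lambda\in\mathcal N,\
 \|\Lambda-\Lambda_\rho\|\le\varepsilon/2\},\qquad
 \Phi=\mathcal F-\frac\varepsilon2\tau.
 \label{eq:upper-model}
\end{equation}
As $H_2\succeq0$, the objective at such a point lies between
$\langle\wh H\rangle_\rho-\varepsilon\tau$ and $\langle\wh H\rangle_\rho$.
The model is therefore valid, with error at most $\varepsilon$. If
$\mathcal N$ is finite, a grid in $\Gamma$ bounds its size by
$\log_2|\mathcal N|+CN^2\log N$.

Let $\mathcal K$ be the convex hull of the operators $\Lambda_\Omega$ of
pure Gaussian states. By \eqref{eq:parekh} and separation of compact
convex sets,
\begin{equation}
 \operatorname{dist}_F(\Lambda_\rho,\mathcal K)\le9\sqrt N
 \qquad\text{for every }\rho.
 \label{eq:distance}
\end{equation}
By \eqref{eq:wick}, $\Lambda_\Omega=\Lambda(\Omega,\Omega)$, where the
symmetric operator $\Lambda(\Omega,\Omega')$ is defined for arbitrary real
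antisymmetric $\Omega,\Omega'$ by
\[
 16\langle L,\Lambda(\Omega,\Omega')L\rangle
 =\langle K_L,\Omega\rangle\langle K_L,\Omega'\rangle
 +\langle[K_L,\Omega],[K_L,\Omega']\rangle.
\]
The first term contributes Frobenius norm at most
$\frac14\|\Omega\|_F\|\Omega'\|_F$. The second contributes operator norm
at most $\|\Omega\|\|\Omega'\|$ on a space of dimension at most $N^2$.
Thus $\|\Lambda(\Omega,\Omega')\|_F\le2N\|\Omega\|\|\Omega'\|$. For pure
Gaussian states, bilinearity gives
\begin{equation}
 \|\Lambda_\Omega\|_F\le2N,\qquad
 \|\Lambda_\Omega-\Lambda_{\Omega'}\|_F\le4N\|\Omega-\Omega'\|.
 \label{eq:lipschitz}
\end{equation}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:tradeoff}]
We use three standard inequalities~\cite[Chapters~3 and~11]{lt}. Let $g$
be a standard Gaussian vector in a Euclidean space. For a bounded set $T$,
put $\mathrm w(T)=\Ex\sup_{z\in T}\langle g,z\rangle$, and let
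$\mathrm h(T,u)$ be the logarithm of its Euclidean covering number at
radius $u$. The inequalities of Dudley and Sudakov are
\[
 \mathrm w(T)\le C\int_0^\infty\sqrt{\mathrm h(T,u)}\,du,\qquad
 \mathrm h(T,u)\le C\,\mathrm w(T)^2/u^2.
\]
The dual Sudakov inequality states that, for any norm $\|\cdot\|_*$, the
Euclidean unit ball is covered by $\exp(C(\Ex\|g\|_*)^2/u^2)$ balls of
radius $u$ in that norm.

For $0<t\le1$, a volume bound gives an operator-norm $t$-net of the
matrices $\Omega$ with at most $(3/t)^{8N^2}$ points. By
\eqref{eq:lipschitz} and Dudley's inequality,
$\mathrm w(\mathcal K)=\mathrm w(\{\Lambda_\Omega\})\le CN^2$. Sudakov's
inequality at radius $\sqrt N$ and \eqref{eq:distance} show that
$e^{CN^3}$ Frobenius balls of radius $10\sqrt N$ cover all
$\Lambda_\rho$.

A standard Gaussian symmetric operator on $\Sym^N$ has expected operator
norm at most $CN$. By the dual Sudakov inequality, each of these balls is
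covered by $\exp(CN^3/\varepsilon^2)$ operator-norm balls of radius
$\varepsilon/2$. Let $\mathcal N$ consist of their centers. For
$0<\varepsilon\le1$, the model \eqref{eq:upper-model} has size at most
$CN^3/\varepsilon^2$. The bound $\varepsilon_*\le1$ for $b\ge CN^2\log N$
follows from \eqref{eq:box} and Proposition~\ref{prop:sf}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:explicit}]
We use Maurey's sampling argument. Represent a point of $\mathcal K$ as
the mean of a random $\Lambda_\Omega$, and average $N$ independent
samples. By \eqref{eq:lipschitz}, the mean squared Frobenius error is at
most $4N$. With \eqref{eq:distance}, every $\Lambda_\rho$ is therefore an
average of $N$ operators $\Lambda_{\Omega_k}$ plus a remainder of
Frobenius norm at most $11\sqrt N$. The remainder has at most
$484N/\varepsilon^2$ eigenvalues of modulus greater than $\varepsilon/2$.
In \eqref{eq:upper-model} we may thus take for $\mathcal N$ the operators
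\[
 \frac1N\sum_{k=1}^N\Lambda_{\Omega_k}
 +\sum_{a\le484N/\varepsilon^2}z_aY_a\otimes Y_a,\qquad
 Y_a\in\Sym^N,\quad\|Y_a\|_F=1,\quad|z_a|\le11\sqrt N.
\]
The variables are $\Gamma$, the $\Omega_k$, the $Y_a$, and the $z_a$. Each
$Y_a$ requires one Coulomb contraction. Expanding \eqref{eq:wick} in the
$N$-by-$N$ blocks of $\Omega_k$ expresses $\Tr(H_2\Lambda_{\Omega_k})$
through a bounded number of Coulomb and exchange contractions. The trace
$\tau$ is obtained from the exchange contraction of $I_N$.
\end{proof}

\section{Proof of Theorem~\ref{thm:quartic}}
\label{app:quartic}

\begin{proof}
We return to the notation of Section~\ref{sec:cubic}. For $\alpha=(i,v)$
with $i\le n<v\le2n$, put $D_\alpha=E_{iv}/\sqrt2$, so that
$\wh F_\alpha=D_\alpha+D_\alpha^\dagger$. For a symmetric operator $P$ on
$\mathcal L$ with $0\preceq P\preceq I$, define
\[
 \wh H_P=\mathcal M^2+\sum_{\alpha,\beta}P_{\alpha\beta}
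 \bigl(\wh F_\alpha\wh F_\beta-[D_\alpha,D_\beta^\dagger]\bigr).
\]
The commutators sum to a real symmetric spin-free one-body operator. Thus
$H_P$ is an instance with $H_2=J\otimes J+P$, and it is affine in $P$. It
is bounded for large $N$. Let $p_k$ be the eigenvalues of $P$, and let
$D_k$ be the combinations of the $D_\alpha$ given by a real orthonormal
eigenbasis. Then
\begin{equation}
 \wh H_P=\mathcal M^2+\sum_kp_k
 \bigl(2D_k^\dagger D_k+D_k^2+D_k^{\dagger2}\bigr).
 \label{eq:family3}
\end{equation}

\emph{An SOS certificate.} We complete squares as in the perturbative
certificates of Hastings~\cite{hastings}. Write $|O|^2=O^\dagger O$, and
let $m_+$ and $m_-$ count particles and holes. Then
\[
 \mathcal M^2=(m_+-m_-)^2+4m_+m_-,\qquad
 m_+m_-=\sum_{i\le n<v}\ \sum_{\sigma,\sigma'}
 |a_{i\sigma}^\dagger a_{v\sigma'}|^2.
\]
The $D_k$ have orthonormal coefficient vectors in the generators of the
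last sum. Completing them to an orthonormal basis shows that
$m_+m_--\sum_k|D_k|^2$ is a sum of squares allowed in $E_G$. So is
$\mathcal M^2-4\sum_k|D_k|^2$.

If $D=\sum A_{iv}D_{iv}$ with $A$ real and $\|A\|_F=1$, then
\[
 1-[D,D^\dagger]
 =\frac12\sum_{v,\sigma}\Bigl|\sum_iA_{iv}a_{i\sigma}^\dagger\Bigr|^2
 +\frac12\sum_{i,\sigma}\Bigl|\sum_vA_{iv}a_{v\sigma}\Bigr|^2.
\]
For $0\le p\le1$, the right side of the identity
\begin{multline*}
 4|D|^2+p\bigl(2|D|^2+D^2+D^{\dagger2}\bigr)+\frac{p^2}4\\
 =\Bigl|2D+\frac p2D^\dagger\Bigr|^2+\Bigl(2p-\frac{p^2}4\Bigr)|D|^2
 +\frac{p^2}4\bigl(1-[D,D^\dagger]\bigr)
\end{multline*}
is therefore a sum of allowed squares. Summing over $k$ gives
\begin{equation}
 E_G(H_P)\ge-\tfrac14\|P\|_F^2.
 \label{eq:certificate}
\end{equation}

\emph{A trial state.} Suppose that $\|P\|_F\ge1$. The vector
\[
 \zeta=\wh H_P|0\rangle
 =\frac12\sum P_{iv,jw}E_{vi}E_{wj}|0\rangle
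\]
is a singlet with two particles and two holes. Its component with one
excitation of each spin is
$\sum P_{iv,jw}a_{v\uparrow}^\dagger a_{i\uparrow}
a_{w\downarrow}^\dagger a_{j\downarrow}|0\rangle$, so
$\|\zeta\|\ge\|P\|_F\ge1$. By \eqref{eq:family3} and
$\sum_k|D_k|^2\preceq m_+m_-$, the energy of $\zeta/\|\zeta\|$ is at most
$16+8=24$. On the span of $|0\rangle$ and $\zeta$, the Hamiltonian thus
has diagonal entries $0$ and at most $24$, and off-diagonal entry at least
$1$. Under either validity assumption,
\begin{equation}
 \cE(H_P)\le12-\sqrt{145}<-\frac1{25}.
 \label{eq:trial}
\end{equation}

\emph{Counting.} Apply Lemma~\ref{lem:packing} with $r=\lceil50C_0\rceil$
and $R=\lfloor n^2/(4r)\rfloor$, and put $P=Q/\sqrt R$ for each member.
For large $N$, the list has at least $e^{cN^4}$ members, and each has
$\|P\|\le C_0/\sqrt R\le1$. Moreover,
\[
 \|P\|_F^2=\frac1R\sum_{a,a'}\langle L_a,L_{a'}\rangle^2\ge1,
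\]
whereas the average $\bar P$ of any $r$ members has
$\|\bar P\|_F^2\le2C_0/r\le1/25$. If the size of the model is below a
sufficiently small multiple of $N^4$, then Lemma~\ref{lem:collision},
\eqref{eq:certificate}, and \eqref{eq:trial} give an average with
\[
 E_G(H_{\bar P})-\cE(H_{\bar P})\ge-\frac1{100}+\frac1{25}-\frac1N
 >\frac1{50}.
\]
This contradicts the hypothesis.
\end{proof}

\end{document}
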